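# MINIMAX UNIFORM RATES FOR THE SPATIAL COVARIANCE OF PARTIALLY OBSERVED IMAGES

Claude

*Autonomous unpublished manuscript*

Filling gaps in satellite images by linear prediction calls for a spatial covariance function, which must be learned from images that have gaps themselves. This paper finds minimax rates for that task in the supremum norm. The data are $n$ independent noisy images on a regular grid of $m$ pixels, and each pair of pixels is visible together in at least $N$ images. The gaps are independent of the pixel values but otherwise arbitrary. We assume a Hölder covariance, Hölder continuity of the field in fourth mean, and independent errors of bounded variance. For planar images and smoothness two, the rate is $n^{-1/2}+m^{-1}+\{\log n/(nm)\}^{1/3}$ for every gap pattern with $N/n$ bounded away from zero. With no restriction on $N/n$, the rate for the worst pattern is $N^{-1/2}+m^{-1}+\{(\log N)^3/(N^3m)\}^{1/7}$. One estimator, which uses the smoothness indices, attains both rates. Corresponding results hold in every dimension and for every Hölder exponent.

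*Keywords and phrases:* Chaining, Covariance function, Minimax rate, Missing pixels, Partially observed functional data, Supremum norm.

## 1. Introduction.

Optical satellites record the same site many times, but clouds and sensor faults remove part of most images. The missing regions range from large blocks to thin stripes and scattered pixels. Functional data methods use the repeated images to estimate a nonstationary covariance and then predict missing values from visible ones (Yao et al., 2005; Kraus, 2015). Since any pixel may have to be predicted, it is natural to measure the covariance error in the supremum norm.

The usual estimator pools products of observations and smooths them. For $n$ randomly sampled curves, Li and Hsing (2010) and Zhang and Wang (2016) obtained uniform rates that level off at $(\log n/n)^{1/2}$. Logarithms also remain in the bounds of Hu and Dette (2026) for spatially dependent curves. Zhu, Zhu and Dai (2022), henceforth ZZD, brought this approach to partially observed images in their STFIT algorithm. Their Theorem 2 gives the rate $h^2+m^{-1}+(\log n/n)^{1/2}$ for bandwidth $h$. It requires an equicontinuity condition on the clouds, and its bandwidth conditions keep the bound above $n^{-1/4}$. Other uniform theory for partially observed curves includes Park et al. (2022), who use entropy bounds for the observation indicators, and Bastian and Kutta (2026), who study simultaneous inference for time series.

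Sharp rates are known when nothing is missing. Berger et al. (2025) treat the mean function. The closest result to ours is that of Berger and Holzmann (2026). For complete curves on a common one-dimensional grid, with Hölder paths, sub-Gaussian errors and a covariance of smoothness $\gamma$, they prove that the minimax rate is
$$n^{-1/2}+m^{-\gamma}+\{\log(nm)/(nm)\}^{\gamma/(2\gamma+1)}.$$
Holzmann and Wilk (2026) carry this rate over to principal components. The first term has no logarithm because the same subjects are averaged at neighboring locations. With gaps, neighboring locations may be seen in entirely different images, and that argument fails.

In this paper, we allow any gap pattern that is independent of the values and shows each pair of pixels at least $N$ times. This count also serves as the effective sample size for covariance matrices in Cai and Zhang (2016). Under the smoothness and moment conditions of Appendix A.1, we prove the following for regular grids in any dimension.

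1. If $N/n$ is bounded away from zero, every gap pattern has the same minimax rate as complete data. No regularity of the gaps is needed, and the errors need only two moments.
2. If $N/n$ is unrestricted, the worst pattern has a different rate, which we determine up to constants. It can exceed the rate for $N$ complete images by a power of $\log N$. On sufficiently fine grids it equals $N^{-1/2}$, even if each image shows only two pixels.

For residual images that are independent of the gaps, the first result sharpens the covariance, eigenvalue and eigenfunction bounds in Theorem 2 of ZZD. It also contains the rate of Berger and Holzmann as a special case.

Three ingredients are borrowed: the duality between linear estimation and a modulus of continuity (Donoho, 1994), exponential bounds for truncated sums (Catoni, 2012), and the chaining of robust estimates of increments (Bartl and Mendelson, 2025). The new ingredients are Lemma 4, which shows that increments can be estimated accurately under every gap pattern, and a least favorable pattern that matches this bound.

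Section 2 recalls the result of ZZD. Section 3 gives the model, and Section 4 constructs the estimator. Section 5 states the results, and Section 6 discusses their limits. Conditions and proofs are in the Appendix.

## 2. Background.

ZZD analyze Landsat images of a fixed site over $n$ years. STFIT removes a mean and a temporal effect and then estimates the spatial covariance of the residual images in a fixed time window. Their Theorem 2 treats the residuals as known. It bounds the uniform errors of the covariance and its eigenpairs almost surely by a multiple of
$$c_n=h^2+m^{-1}+(\log n/n)^{1/2}.$$
Their condition (A6) bounds the probability of seeing any two locations together away from zero, and (A14) imposes equicontinuity on the cloud indicators. Condition (A16) requires $2\nu>4$ moments of the errors and of the supremum of the field. The proof also uses bounded second derivatives of the covariance.

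Conditions (A15) and (A16) require $mh^2\ge1$ and $(h^4/m^2+h^8)(n/\log n)^{1-2/\nu}\to\infty$. The first gives $h^4/m^2\le h^8$, so together they imply
$$c_n\ge h^2\gg(\log n/n)^{1/4-1/(2\nu)}.$$
Even without this restriction, $c_n$ would exceed the optimal rate by a factor $(\log n)^{1/2}$ on fine grids.

## 3. Data Models.

### 3.1. Notations and Conventions.

Let $\mathcal S=[0,1]^d$. We write $[s]_j$ for a coordinate of a vector and $\|s\|$ for its maximum norm. The norms $\|\cdot\|_\infty$ and $\|\cdot\|_{L^p}$ are used for functions and random variables, respectively. A covariance is determined by its values on
$$\mathcal D=\{(s,s')\in\mathcal S^2:[s]_1\le[s']_1\},$$
a convex set of diameter $1$ and volume $1/2$.

For $\gamma>0$, put $\gamma_-=\min(\gamma,1)$ and $\gamma_+=\max(\gamma,1)$. Let $\mathcal H^\gamma$ be the unit Hölder ball on $\mathcal D$. Its members have all partial derivatives of order at most $r=\lceil\gamma\rceil-1$ bounded by one, and those of order $r$ are $(\gamma-r)$-Hölder with constant one. This set is convex, symmetric and compact in the supremum norm, and
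$$|g(x)-g(x')|\le 2d\,\|x-x'\|^{\gamma_-},\qquad g\in\mathcal H^\gamma. \tag{1}$$

Throughout, $b=m^{-\gamma/d}$. The *regular grid* consists of the centers of $m=q^d$ equal cubes partitioning $\mathcal S$. Unless stated otherwise, positive constants $c$ and $C$ depend only on $d$ and the constants in Appendix A.1.

### 3.2. Observation Models.

The pixels are $s_1,\dots,s_m\in\mathcal S$. Image $i$ has a *mask* $O_i\subset\{1,\dots,m\}$ of visible pixels, and we observe
$$U_{ik}=V_i(s_k)+\epsilon_{ik},\qquad k\in O_i,\quad i=1,\dots,n. \tag{2}$$
The $V_i$ are independent centered fields with common covariance $G$. The masks are nonrandom. Random masks that are independent of the fields and errors are covered by conditioning. Define
$$N=\min_{k,l}\#\{i:k,l\in O_i\}.$$

To pass from the data of ZZD to (2), keep the first listed image of each year that falls in the time window, and assign an empty mask if there is none. Then $G$ is the spatial covariance averaged over the window. For mean-adjusted images, (2) follows from their independence assumptions. For temporally adjusted residuals, it is an idealization, because the temporal predictor at a pixel depends on the masks there. The proof of their Theorem 2 likewise treats the residual covariance as smooth and unaffected by the masks.

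## 4. Estimation procedure.

### 4.1. Overview.

We estimate $G$ on a coarse net in $\mathcal D$ and add estimated increments along successively finer nets. Each value or increment has its own weights, chosen from the masks to balance bias and variance. The contribution of each image is truncated to control heavy tails.

### 4.2. Estimation of a value or an increment.

Let $\mathcal E=\{(k,l):[s_k]_1<[s_l]_1\}$. For $e=(k,l)\in\mathcal E$, put $x_e=(s_k,s_l)\in\mathcal D$. Let $\mathcal E_i$ be the set of pairs in $\mathcal E$ that are visible in image $i$. For $c\in\mathbb R^{\mathcal E}$, define the norm
$$p(c)=\sup_{f\in\mathcal H^\beta}\sum_ec_ef(x_e)+\Big\{\sum_k\Big(\sum_{e\ni k}|c_e|\Big)^2\Big\}^{1/2},$$
where $\beta$ is the exponent in condition (C3). The two terms account for the field and the errors.

Let $\Lambda$ be a functional of the form $g\mapsto g(x)$ or $g\mapsto g(x)-g(x')$. For weights $\mathbf c=(c_1,\dots,c_n)$ with $c_i$ supported on $\mathcal E_i$, set
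$$\operatorname{bias}(\mathbf c)=\sup_{g\in\mathcal H^\gamma}\Big|\Lambda g-\sum_{i,e}c_{ie}g(x_e)\Big|,\qquad \operatorname{sd}(\mathbf c)=\Big\{\sum_ip(c_i)^2\Big\}^{1/2}.$$
For $u\ge1$, choose $\mathbf c$ attaining
$$\Omega(\Lambda,u)=\min_{\mathbf c}\{\operatorname{bias}(\mathbf c)+\sqrt u\operatorname{sd}(\mathbf c)\}. \tag{3}$$
The objective is continuous and coercive, so a minimizer exists. It does not depend on the pixel values. With $T=\operatorname{sd}(\mathbf c)/\sqrt u$, define
$$\hat\Lambda(u)=\sum_i\max\{-T,\min(Q_i,T)\},\qquad Q_i=\sum_{e=(k,l)}c_{ie}U_{ik}U_{il}.$$

### 4.3. Aggregation over scales.

Fix a confidence parameter $z\ge1$, and put
$$L=\Big\lceil\frac{\log_2N}{2\gamma_-}\Big\rceil,\qquad u_j=2^j\lceil\max(z,Nb^2)\rceil,\qquad J=\min\{j\ge0:u_j\ge L\}.$$
Let $\Pi_j$ round each coordinate down to a multiple of $2^{-\min(u_j,L)}$. It maps $\mathcal D$ into itself, and $\Pi_{j-1}\Pi_j=\Pi_{j-1}$. Put $\Lambda_{0,x}g=g(\Pi_0x)$ and $\Lambda_{j,x}g=g(\Pi_jx)-g(\Pi_{j-1}x)$ for $j\ge1$. The estimator is
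$$\hat G(x)=\sum_{j=0}^J\hat\Lambda_{j,x}(u_j),\qquad x\in\mathcal D. \tag{4}$$
We extend it to $\mathcal S^2$ by symmetry, averaging the two available values when $[s]_1=[s']_1$.

## 5. Theory.

The rates belong to the family
$$r_\alpha(N,m)=N^{-1/2}+m^{-\gamma/d}+m^{-\alpha\gamma/d}\Big(\frac{\log N}{N}\Big)^{(1-\alpha)/2}.$$
Two exponents occur:
$$\alpha_0=\frac d{2\gamma+d},\qquad \alpha_*=\min\Big\{\frac d{4\gamma+2\gamma_++d},\ \frac1{2\gamma_++1}\Big\}<\alpha_0 .$$

**Theorem 1.** *Assume (C1)–(C4) in the Appendix and $N\ge3$. Consider either of the following cases.*

*(a) The masks satisfy $N\ge\pi n$ for some $\pi>0$, the exponent is $\alpha=\alpha_0$, and $C$ may depend on $\pi$.*

*(b) The masks and $n$ are arbitrary, and $\alpha=\alpha_*$.*

*Then the estimator (4) satisfies, for all $y\ge1$,*
$$P\Big(\|\hat G-G\|_\infty>Cy\big\{r_\alpha(N,m)+(z/N)^{1/2}\big\}\Big)\le e^{-yz}. \tag{5}$$
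*In particular, the choice $z=1$ gives $E\|\hat G-G\|_\infty\le Cr_\alpha(N,m)$.*

Both bounds are optimal. For given masks, let $\mathcal R(O_1,\dots,O_n)$ be the minimax value of $E\|\tilde G-G\|_\infty$, over all estimators $\tilde G$ and all distributions satisfying (C2)–(C4).

**Theorem 2.** *Suppose that the pixels form a regular grid.*

*(a) For all $n\ge3$ and all masks, $\mathcal R(O_1,\dots,O_n)\ge c\,r_{\alpha_0}(n,m)$.*

*(b) For every $N\ge3$, there are $n$ and masks with minimum pair count $N$ such that $\mathcal R(O_1,\dots,O_n)\ge c\,r_{\alpha_*}(N,m)$.*

*Both bounds already hold for Gaussian fields and errors.*

In the setting of ZZD, $d=\gamma=2$, so $\alpha_0=1/3$ and $\alpha_*=1/7$. These give the two rates in the abstract. When $N/n$ is bounded below, the rate $N^{-1/2}$ is attainable exactly when $m\gtrsim N^{1/2}\log N$. It is attainable uniformly over all patterns exactly when $m\gtrsim N^{1/2}(\log N)^3$.

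The next result is the counterpart of (36)–(38) in ZZD. Let $(\lambda_l,\psi_l)$ and $(\hat\lambda_l,\hat\psi_l)$ be the eigenpairs of $G$ and $\hat G$. List the positive eigenvalues in decreasing order, pad with zeros, and choose signs so that $\int\hat\psi_l\psi_l\ge0$.

**Corollary 1.** *Assume (C1)–(C4) with fixed $G$ and any sequence $m=m(n)$. Let the masks be i.i.d. and independent of the fields and errors, with $P(k,l\in O_1)\ge\pi>0$ for all $k,l$. Compute $\hat G$ after thinning very fine grids as described in the proof. Then $\|\hat G-G\|_\infty$, $\sup_l|\hat\lambda_l-\lambda_l|$ and, for each simple $\lambda_l>0$, $\|\hat\psi_l-\psi_l\|_\infty$ are*
$$O_P\{r_{\alpha_0}(n,m)\}\ \text{ if } z=1,\qquad O\{m^{-\gamma/d}+(\log n/n)^{1/2}\}\ \text{ a.s. if } z=2\log n.$$

Of the two cloud conditions in ZZD, only (A6) remains. The corollary also covers an arbitrary unknown mean that is common to all images. To see this, replace disjoint pairs of images by their differences divided by $\sqrt2$. This preserves $G$ and replaces $\pi$ by $\pi^2$.

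Pooled smoothing does not give the same result for irregular masks. By a *pooled smoother* we mean a local polynomial fit to the products $U_{ik}U_{il}$, $k\ne l$, from all images, with kernel weights as in ZZD. We take the kernel to be supported on $[-1,1]$ and the fit to be well defined for complete images.

**Proposition 1.** *Fix $a>0$ and divide $\mathcal S$ into $\lceil n^a\rceil^d$ equal cubic tiles. Let each tile of each image be visible independently with probability $1/2$. There is a bounded, noise-free model satisfying (C2)–(C4) in which every pooled smoother with bandwidth $h<1/(2\lceil n^a\rceil)$ has uniform error at least $c(a\log n/n)^{1/2}$ with probability tending to one.*

These masks satisfy Corollary 1 with $\pi=1/4$. For $a<1/(2\gamma)$, the proposition covers every bandwidth whose bias bound $h^\gamma$ is $O\{(\log n/n)^{1/2}\}$.

## 6. Discussion.

When each pair of pixels is visible in a fixed fraction of the images, the shape of the gaps does not affect the minimax rate. Without that restriction, it can. The least favorable pattern shows one contour band of a local feature at a time, so that the height of the band is confounded with the brightness of the image. Theorem 1(b) shows that no pattern is worse by more than a constant factor.

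Several limitations remain. The estimator uses $\gamma$ and $\beta$, and we make no claim about the computational cost of (3). We have not determined how the worst-case rate passes from $r_{\alpha_0}$ to $r_{\alpha_*}$ as $n/N$ grows. As in Theorem 2 of ZZD, errors from estimating the temporal step are not included. Their statements about nugget terms and plug-in predictors are not addressed here.

## APPENDIX A: THEORETICAL RESULTS

### A.1. Technical Conditions.

Fix $c_0,M,\sigma,\gamma>0$ and $0<\beta\le\gamma_-/2$.

**(C1)** Every open axis-parallel cube of side $\delta=c_0m^{-1/d}$ in $\mathcal S$ contains a pixel.

**(C2)** Each $V_i$ has mean zero and covariance $G$, and the restriction of $G/M$ to $\mathcal D$ belongs to $\mathcal H^\gamma$.

**(C3)** For all $i,s,s'$, we have $\|V_i(s)\|_{L^4}\le M$ and $\|V_i(s)-V_i(s')\|_{L^4}\le M\|s-s'\|^\beta$.

**(C4)** Each $V_i$ is determined by a random element $W_i$, and the pairs $(W_i,(\epsilon_{ik})_k)$ are independent over $i$. Given $W_i$, the errors $\epsilon_{ik}$ are independent, with mean zero and variance at most $\sigma^2$.

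The regular grid satisfies (C1) with $c_0=2$. Condition (C3) weakens as $\beta$ decreases, so the upper limit on $\beta$ does not restrict Theorem 1. By (1) and (C2),
$$E\{V_i(s)-V_i(s')\}^2\le4dM\|s-s'\|^{\gamma_-}.$$
Interpolating between $L^2$ and $L^{2\nu}$ shows that bounded moments of order $2\nu>4$, as assumed by ZZD, imply (C3) with $\beta=\gamma_-(\nu-2)/(4\nu-4)$ and a larger $M$. The same inequality shows that a centered Gaussian field satisfies (C2) and (C3) whenever its covariance has sufficiently small Hölder norm.

### A.2. Proofs of the Main Results.

The lemmas used here are stated at the end of this subsection.

**Proof of Theorem 1.** The functional $\Lambda_{j,x}$ is determined by $\Pi_jx$, so scale $j$ has at most $(2^{u_j}+1)^{2d}\le e^{3du_j}$ distinct functionals. Apply Lemma 1 to each, with $y+3d+2$ in place of $y$. Outside an event of probability at most $\sum_j2e^{-(y+2)u_j}\le e^{-yz}$, we have
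$$|\hat G(x)-G(\Pi_Jx)|\le Cy\sum_{j=0}^J\Omega(\Lambda_{j,x},u_j)\qquad\text{for all }x\in\mathcal D. \tag{6}$$
Also, $|G(\Pi_Jx)-G(x)|\le2dM2^{-L\gamma_-}\le CN^{-1/2}$ by (1).

Put $v_j=(u_j/N)^{1/2}$, so that $v_j\ge b$. Lemmas 2 and 4 give
$$\Omega(\Lambda_{0,x},u_0)\le Cv_0\le C\{b+(z/N)^{1/2}\}.$$
For $1\le j\le J$, we have $u_j<2L$ and $\|\Pi_jx-\Pi_{j-1}x\|\le2^{-u_j/2}$. The same lemmas give
$$\Omega(\Lambda_{j,x},u_j)\le C\big\{b^\alpha v_j^{1-\alpha}+v_j2^{-\beta u_j/6}+v_j^{1+\beta/(3\gamma)}\big\}.$$
These $v_j$ grow geometrically and are at most $C(\log N/N)^{1/2}$. Up to constants, the sums of the three terms over $1\le j\le J$ are therefore bounded by
$$b^\alpha\Big(\frac{\log N}N\Big)^{(1-\alpha)/2},\qquad N^{-1/2}\sum_{u=1}^\infty u^{1/2}2^{-\beta u/6},\qquad \Big(\frac{\log N}N\Big)^{1/2+\beta/(6\gamma)}.$$
The last two are at most $CN^{-1/2}$. Substitution in (6) proves (5). Integrating over $y$ gives the bound in expectation. ∎

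**Proof of Theorem 2.** We use two standard testing bounds (Tsybakov, 2009, Chapter 2), with KL denoting Kullback–Leibler divergence.

- Two hypotheses whose covariances are at distance $\Delta$, and whose KL is at most one, force risk at least $c\Delta$.
- Suppose that $R\ge16$ hypotheses have covariances at pairwise distance at least $\Delta$, and that each has KL at most $(\log R)/4$ from a common reference law. Then Fano's inequality gives risk at least $\Delta/4$.

We also use
$$\mathrm{KL}\{\mathcal N(0,1-x),\mathcal N(0,1)\}\le x^2,\qquad0\le x\le1/2. \tag{7}$$
All errors below are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of the fields. The fields are Gaussian, and a small constant factor $c_*$ ensures (C2) and (C3).

*Part (a).* It suffices to treat complete images. We use rank-one hypotheses, in the manner of Berger and Holzmann (2026). Let $\xi$ be standard normal.

The constant fields $c_*\xi$ and $c_*(1-\tfrac12n^{-1/2})^{1/2}\xi$ give the bound $cn^{-1/2}$, by (7) and data processing.

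Next consider $V=c_*\xi(1+g)$. Let $g$ be a smooth bump of height $(2q)^{-\gamma}$ supported in $[0,1/(2q)]^d$. It vanishes at all pixels, so it cannot be distinguished from $g=0$. This gives the bound $cb$.

Put $v=(\log n/n)^{1/2}$. The third term of the rate matters only when $b\le v$ and $n$ is large. Define $H$ by $H^\gamma=b^{\alpha_0}v^{1-\alpha_0}$, so that $1/q\le H\le v^{1/\gamma}$. Take $R=\lfloor1/H\rfloor$ disjoint smooth bumps $g$ of width $H$ and height $\theta H^\gamma$, where $0<\theta\le1/2$. The covariances are separated by $c\theta H^\gamma$. After revealing $\xi$ in each image, the KL from $g=0$ is at most
$$Cn\sum_kg(s_k)^2\le C\theta^2nmH^{2\gamma+d}=C\theta^2\log n.$$
Since $\log R\ge c\log n$, a small constant $\theta$ gives the bound $cH^\gamma$.

*Part (b).* Part (a), applied to $N$ complete images, gives the first two terms of the rate. Put
$$v=(\log N/N)^{1/2},\qquad t=b^{\alpha_*}v^{1-\alpha_*}.$$
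It remains to find masks with risk at least $ct$ when $b\le v$ and $N$ is large. Define
$$\kappa=\lceil v^2/t^2\rceil,\qquad H=t^{1/\gamma},\qquad w=H\kappa^{-1/\gamma_-}.$$
Since $t\le v$, we have $\kappa\asymp v^2/t^2$. Using $\gamma/\gamma_-=\gamma_+$, we obtain
$$(wq)^\gamma=t\kappa^{-\gamma_+}/b\asymp(b/v)^{\alpha_*(2\gamma_++1)-1}\ge1. \tag{8}$$
We say that *Case I* holds if $\alpha_*=1/(2\gamma_++1)$, and then set $d'=1$. Otherwise *Case II* holds, and we set $d'=d$.

*Step 1: bumps that nearly take few values.* We construct $F:\mathbb R^d\to[0,1]$ with $F(0)=1$, depending only on the first $d'$ coordinates and vanishing unless these lie in $(-1/2,1/2)$. If $\gamma\ge1$, take any fixed smooth function of this kind.

If $\gamma<1$, let $\Phi:[0,1]\to[0,1]$ start at zero and rise linearly by $1/\kappa$ on each interval $[j/\kappa,j/\kappa+\kappa^{-1/\gamma}]$, $0\le j<\kappa$. Let it be constant elsewhere. Its increment over a distance $x\le1$ is at most
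$$\min(\kappa^{1/\gamma-1}x,\ x+1/\kappa)\le2x^\gamma.$$
Set $F(s)=\Phi\{(1-2\max_{j\le d'}|[s]_j|)_+\}$. For every $\gamma$, the Hölder norm of $F$ is bounded independently of $\kappa$.

For $a=1,\dots,R=\lfloor1/(4H)\rfloor$, define
$$g_a(s)=tF\{(s-s^a)/H\},\qquad s^a=((a-\tfrac12)H,\tfrac12,\dots,\tfrac12).$$
The sets $\{g_a>0\}$ are disjoint and lie in $\{[s]_1\le1/4\}$. Moreover, $\log R\ge c\log N$.

View $g_a$ as a function on the $d'$-dimensional grid. The number of grid points at which it is not a multiple of $t/\kappa$ is at most
$$C\kappa(wq)(Hq)^{d'-1}. \tag{9}$$
For $\gamma\ge1$, this bounds all grid points in its support, because $\kappa w=H$. For $\gamma<1$, the points lie in $\kappa$ cubical shells of thickness $w/2$. Both counts use $wq\ge c$ from (8).

In Case I, $wq\asymp1$, so $g_a$ takes at most $C\kappa$ values at the pixels. We then put $\bar g_a=g_a$. In Case II, let $\bar g_a$ be $g_a$ rounded down to a multiple of $t/\kappa$. By (9), its total squared rounding error is at most
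$$C\kappa^{-1-1/\gamma_-}mH^dt^2\le Cv^2(t/v)^{(4\gamma+2\gamma_++d)/\gamma}(v/b)^{d/\gamma}=Cv^2.$$
In both cases, $\bar g_a$ takes at most $C\kappa$ values at the pixels, and
$$\sum_k\{g_a(s_k)-\bar g_a(s_k)\}^2\le Cv^2. \tag{10}$$

*Step 2: the masks.* Call a pixel *left* if $[s_k]_1<1/2$ and *right* otherwise. Partition the left pixels into classes. One class contains the pixels at which all $g_a$ vanish. The other classes are the level sets of $\bar g_a$ within $\{g_a>0\}$, for each $a$.

Let $N$ images show exactly the left pixels. For each class, let $N$ further images show that class and all right pixels. The minimum pair count is $N$.

*Step 3: the hypotheses.* Take smooth functions $\phi_1,\phi_2$ with values in $[0,1]$. Let $\phi_1=1$ on $\{[s]_1\le1/4\}$ and $\phi_1=0$ on $\{[s]_1\ge1/2\}$. Let $\phi_2$ vanish on $\{[s]_1\le1/2\}$ and attain the value one. Set
$$V=c_*\Big(\xi_1\phi_1+\xi_2\phi_2+t^{-1/2}\sum_a\zeta_ag_a\Big).$$
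Under the reference law, all coefficients are independent standard normal. Hypothesis $a$ changes only $\zeta_a$, to
$$\zeta_a=\theta t^{1/2}\xi_2+(1-\theta^2t)^{1/2}\zeta',$$
where $\zeta'$ is another independent standard normal variable and $0<\theta\le1/2$. The covariance is then $c_*^2$ times
$$\phi_1\otimes\phi_1+\phi_2\otimes\phi_2+t^{-1}\sum_{a'}g_{a'}\otimes g_{a'}+\theta(g_a\otimes\phi_2+\phi_2\otimes g_a).$$
The functions $t^{-1}g_{a'}\otimes g_{a'}$ are non-overlapping translates of $H^\gamma(F\otimes F)(\cdot/H)$. The displayed function therefore has bounded Hölder norm. The covariances under distinct hypotheses are at distance at least $c_*^2\theta t$.

*Step 4: the divergence.* Hypothesis $a$ changes the law of an image only if that image shows the right pixels together with a class inside $\{g_a>0\}$. Let $\mu\in[0,t]$ be the value of $\bar g_a$ on this class. The image is obtained from the reference model by three substitutions:
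$$\xi_1\to\xi_1+\theta\mu\xi_2,\qquad \zeta_a\to(1-\theta^2t)^{1/2}\zeta',\qquad \epsilon_k\to\epsilon_k+c_*\theta\xi_2\{g_a(s_k)-\mu\},$$
where $k$ ranges over the class. Given $\xi_2$, the substituted variables are independent normals. By (7) and data processing, this image contributes KL at most
$$C\theta^2\Big[t^2+\sum_{k\text{ in the class}}\{g_a(s_k)-\mu\}^2\Big].$$
Summing over images and using (10), the total is at most $C\theta^2N(\kappa t^2+v^2)\le C\theta^2\log N$. Fano's inequality with a small constant $\theta$ gives risk at least $ct$. ∎

**Proof of Corollary 1.** Put $q'=\lceil n^{1/\gamma}\rceil$. If $\delta\le1/q'$, divide $\mathcal S$ into $m'=(q')^d$ equal cubes and keep one pixel from the interior of each. The retained pixels satisfy (C1) with $c_0=2$, and $r_{\alpha_0}(n,m')\le Cn^{-1/2}$. If $\delta>1/q'$, keep all pixels. In either case, the number of retained pixels is at most polynomial in $n$.

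By Chernoff's inequality, a given pair is seen fewer than $\pi n/2$ times with probability at most $e^{-\pi n/8}$. Hence $P(N<\pi n/2)$ is summable. Set $\hat G=0$ if $N<3$. Conditioning on the masks and applying Theorem 1(a) gives both covariance bounds, the second by the Borel–Cantelli lemma.

The passage to eigenpairs is standard (Li and Hsing, 2010; Holzmann and Wilk, 2026). Write $D_n=\|\hat G-G\|_\infty$. Weyl's inequality gives $\sup_l|\hat\lambda_l-\lambda_l|\le D_n$. For simple $\lambda_l>0$, the Davis–Kahan inequality bounds the $L^2(\mathcal S)$ distance between $\hat\psi_l$ and $\psi_l$ by $C_lD_n$. The eigenvalue equations then give
$$\|\hat\lambda_l\hat\psi_l-\lambda_l\psi_l\|_\infty\le(1+MC_l)D_n.$$
This proves the eigenfunction bound when $\hat\lambda_l\ge\lambda_l/2$. If $m\to\infty$, as in ZZD, that event holds with probability tending to one for $z=1$, and eventually almost surely for $z=2\log n$. If $m$ does not diverge, the stated rates do not tend to zero and $\hat\lambda_l$ may vanish. The eigenfunction assertion is then to be read with the convention that $\hat\psi_l=0$ when $\hat\lambda_l<\lambda_l/2$. On that event $D_n\ge\lambda_l/2$, so the bound is immediate. ∎

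**Proof of Proposition 1.** Let $V_i\equiv c_*\xi_i$, where $\xi_i$ equals $0$, $\sqrt2$ and $-\sqrt2$ with probabilities $1/2$, $1/4$ and $1/4$. Then $\zeta_i=\xi_i^2-1$ are independent symmetric signs. Let $I_{ij}$ indicate that tile $j$ is visible in image $i$.

If $s$ is the center of tile $j$, the fit at $(s,s)$ uses only that tile. All contributing images have the same design there and constant responses. The error of the fit is therefore $c_*^2\sum_iI_{ij}\zeta_i/\sum_iI_{ij}$. Write
$$2\sum_iI_{ij}\zeta_i=\sum_i\zeta_i+S_j,\qquad S_j=\sum_i(2I_{ij}-1)\zeta_i.$$
The $S_j$ are independent simple random walks of length $n$. The binomial moderate deviation estimate gives $P\{S_j\ge(an\log n)^{1/2}\}=n^{-a/2+o(1)}$. There are at least $n^a$ tiles, so some $S_j$ reaches this level with probability tending to one. The claim follows from $\sum_i\zeta_i=O_P(\sqrt n)$ and $\sum_iI_{ij}\le n$. ∎

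**Lemma 1.** *Under (C2)–(C4), for $u\ge1$ and $y>0$,*
$$P\{|\hat\Lambda(u)-\Lambda G|>(C+y)\,\Omega(\Lambda,u)\}\le2e^{-yu}.$$

Call $g\in\mathcal H^\gamma$ *$u$-admissible* if there are $\rho_i\ge0$, $f_i\in\rho_i\mathcal H^\beta$ and $a_{ik}\ge0$ such that $\sum_i\rho_i^2\le u$, $\sum_ka_{ik}^2\le\rho_i^2$, and
$$|g(x_e)-f_i(x_e)|\le a_{ik}+a_{il}\qquad\text{for all $i$ and all }e=(k,l)\in\mathcal E_i.$$
Informally, these are the changes of covariance that the fluctuations of the images can conceal.

**Lemma 2.** *We have $\Omega(\Lambda,u)\le\sup\{\Lambda g:g\text{ is $u$-admissible}\}$.*

For a given $g$, write $\omega(h)=\sup\{|g(x)-g(x')|:x,x'\in\mathcal D,\ \|x-x'\|\le h\}$.

**Lemma 3.** *There is $C_1\ge1$ with the following property. If $g\in\mathcal H^\gamma$ and $\omega(H)\le H^\gamma$, then $\omega(h)\le C_1H^\gamma(h/H)^{\gamma_-}$ for $0<h\le H$.*

**Lemma 4.** *Assume (C1). Let $g$ be $u$-admissible, with $v=(u/N)^{1/2}\ge b$. Then $\|g\|_\infty\le C_2v$ for a constant $C_2\ge1$. In both cases of Theorem 1,*
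$$\omega(\ell)\le C\big\{b^\alpha v^{1-\alpha}+v(\ell+v^{1/\gamma})^{\beta/3}\big\},\qquad\ell>0. \tag{11}$$

### A.3. Proofs of the Lemmas.

**Proof of Lemma 1.** Since pairs in $\mathcal E$ consist of distinct pixels, $EQ_i=\sum_ec_{ie}G(x_e)$. Hence $|\sum_iEQ_i-\Lambda G|\le M\operatorname{bias}(\mathbf c)$.

We next show that $\|Q_i\|_{L^2}\le Cp(c_i)$. Drop the index $i$ and put $Y(s,s')=V(s)V(s')$. Then
$$Q=\sum_ec_eY(x_e)+\sum_{e=(k,l)}c_e\{\epsilon_kV(s_l)+\epsilon_lV(s_k)\}+\sum_{e=(k,l)}c_e\epsilon_k\epsilon_l.$$
If $\|\xi\|_{L^2}\le1$, then (C3) and Hölder's inequality show that $x\mapsto E\{\xi Y(x)\}$ belongs to $2M^2\mathcal H^\beta$. By duality in $L^2$, the first sum has norm at most $2M^2p(c)$. The second sum, grouped by the index of the error, has orthogonal terms and norm at most $\sigma Mp(c)$. The third also has orthogonal terms, and its norm is at most $\sigma^2(\sum_ec_e^2)^{1/2}\le\sigma^2p(c)$.

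If $T=0$, all weights vanish and the bias bound proves the lemma. Otherwise, use the inequality
$$\exp[\max\{-1,\min(x,1)\}]\le1+x+x^2,\qquad x\in\mathbb R.$$
By independence,
$$E\exp\Big[\pm\Big\{\hat\Lambda(u)-\sum_iEQ_i\Big\}\Big/T\Big]\le\exp\Big(\sum_iEQ_i^2/T^2\Big)\le e^{Cu}.$$
Markov's inequality and $uT=\sqrt u\operatorname{sd}(\mathbf c)$ complete the proof. ∎

**Proof of Lemma 2.** Let $\mathcal F\subset\mathbb R^{\mathcal E}$ consist of the vectors $(f(x_e)+\phi_e)_e$ with $f\in\mathcal H^\beta$ and $|\phi_{(k,l)}|\le a_k+a_l$, for some $a_k\ge0$ with $\sum_ka_k^2\le1$. This set is compact and convex, and its support function is $p$. Therefore
$$\mathcal Y=\Big\{(y_i)_i:y_i\in\rho_i\mathcal F,\ \rho_i\ge0,\ \sum_i\rho_i^2\le u\Big\}$$
is compact and convex, with support function $\sqrt u\operatorname{sd}(\cdot)$. The set of vectors
$$\big(\Lambda g,\ (g(x_e)-y_{ie})_{i,\,e\in\mathcal E_i}\big),\qquad g\in\mathcal H^\gamma,\ y\in\mathcal Y,$$
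is a compact convex subset of a Euclidean space and contains zero.

Let $\Omega'$ exceed the supremum in the lemma. Then $\Omega'>0$, and $(\Omega',0)$ lies outside this set. Strict separation gives $a_0$ and $\mathbf c$ such that
$$a_0\Lambda g-\sum_i\sum_{e\in\mathcal E_i}c_{ie}\{g(x_e)-y_{ie}\}<a_0\Omega'\qquad\text{for all }g,y.$$
Taking $g=0$ and $y=0$ shows that $a_0>0$, so we may assume $a_0=1$. Maximizing over $g$ and $y$ gives $\operatorname{bias}(\mathbf c)+\sqrt u\operatorname{sd}(\mathbf c)\le\Omega'$. ∎

**Proof of Lemma 3.** If $\gamma\le1$ or $H\ge1$, the claim follows from (1). Otherwise, fix $x\in\mathcal D$ and let $P$ be the Taylor polynomial of $g$ at $x$ of degree $\lceil\gamma\rceil-1$. For $\zeta\in\mathcal D$, the point $x+H(\zeta-x)$ lies in $\mathcal D$ and is within $H$ of $x$. Thus the polynomial
$$\zeta\mapsto P\{x+H(\zeta-x)\}-g(x)$$
is bounded on $\mathcal D$ by $\omega(H)+CH^\gamma\le CH^\gamma$. By equivalence of norms on polynomials of fixed degree, its gradient is bounded by $CH^\gamma$ on $[-1,2]^{2d}$. For $\|x'-x\|\le h$, it follows that $|P(x')-g(x)|\le CH^\gamma h/H$. The Taylor remainder at $x'$ is at most $Ch^\gamma\le CH^\gamma h/H$. ∎

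**Proof of Lemma 4.** The idea is that a function with a large local oscillation passes through many levels. Only a few of these can be matched by the nearly constant functions $f_i$. The others must be absorbed by the terms $a_{ik}$, whose total size is limited.

Put $A_k=(N^{-1}\sum_ia_{ik}^2)^{1/2}$, so that $\sum_kA_k^2\le v^2$. For each $e=(k,l)\in\mathcal E$, fix a set $I_e$ of $N$ images showing both pixels. Minkowski's inequality gives, for every $x\in\mathcal D$,
$$\Big[\frac1N\sum_{i\in I_e}\{g(x_e)-f_i(x)\}^2\Big]^{1/2}\le v\|x_e-x\|^\beta+A_k+A_l. \tag{12}$$

For $\delta\le w\le1/2$, define the windows
$$B_w(s)=(1-2w)s+(0,w)^d,\qquad B'_w(s)=(1-2w)s+(w,2w)^d.$$
They lie in $\mathcal S$, and by (C1) each contains at least $\lfloor w/\delta\rfloor^d\ge\{w/(2\delta)\}^d$ pixels. If $x=(s,s')\in\mathcal D$, $s_k\in B_w(s)$ and $s_l\in B'_w(s')$, then $e=(k,l)\in\mathcal E$ and $\|x_e-x\|\le2w$.

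Fix $c_1\in(0,1/4]$ with $C_1(3c_1)^{\gamma_-}\le1/8$.

*Step 1: the supremum.* Taking $x=x_e$ in (12) and using $\sum_if_i(x_e)^2\le u$ gives $|g(x_e)|\le3v$. Define $H$ by $H^\gamma=2\|g\|_\infty$. If $\delta\le\min(1/2,c_1H)$, the windows and Lemma 3 give
$$\|g\|_\infty\le3v+\omega(2\delta)\le3v+\|g\|_\infty/4.$$
Otherwise, $\|g\|_\infty\le C\delta^\gamma\le Cv$. This proves the first assertion.

*Step 2: three alternatives.* In proving (11), we may enlarge $\ell$ so that $\ell^\gamma\ge2C_2v$. We may also assume $\ell\le1$, since otherwise Step 1 suffices. Put $t=\omega(\ell)$, assume $t>0$, and now let $H=t^{1/\gamma}$. Then $t\le2C_2v$, $H\le\ell$ and $\omega(H)\le H^\gamma$. Set
$$\kappa=10^6(2C_2)^2\min(v^2/t^2,\ n/N)\ge10^6.$$
We claim that at least one of the following holds:
$$t\le C\kappa^{\gamma_+}b,\qquad t\le3\kappa\ell^\beta v,\qquad t^{2+d/\gamma}\le C\kappa^{1+1/\gamma_-}v^2b^{d/\gamma}. \tag{13}$$
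If $N\ge\pi n$, then $\kappa\le C/\pi$, and each alternative implies (11) with $\alpha=\alpha_0$. In general, $\kappa\le Cv^2/t^2$. The three alternatives then bound $t/v$ by constant multiples of
$$(b/v)^{1/(2\gamma_++1)},\qquad\ell^{\beta/3},\qquad(b/v)^{d/(4\gamma+2\gamma_++d)},$$
respectively. Since $b\le v$, this gives (11) with $\alpha=\alpha_*$.

To prove (13), put
$$\Delta=t/\kappa,\qquad\eta=c_1H,\qquad w=\eta\kappa^{-1/\gamma_-}.$$
Then $w\le\eta\le\ell/4$, and Lemma 3 gives
$$\omega(\eta)\le t/8,\qquad\omega(3w)\le\Delta. \tag{14}$$
If $w<\delta$, the first alternative holds. If $\Delta<3\ell^\beta v$, the second holds. We therefore assume $w\ge\delta$ and $\Delta\ge3\ell^\beta v$, and prove the third.

*Step 3: a random segment.* Choose $x,x'\in\mathcal D$ with $\|x-x'\|\le\ell$ and $|g(x)-g(x')|=t$. Let $\zeta$ be uniform on $\mathcal D$. Each of its two components in $\mathcal S$ has density at most two. Hence a given component of $x+\ell(\zeta-x)$ falls within $\ell/20$ of a given point with probability at most $1/5$.

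By a union bound over four events, there is $x''\in\mathcal D$ within $\ell$ of $x$ whose two components are each at distance at least $\ell/20$ from the corresponding components of $x$ and $x'$. One of the pairs $(x,x'')$ and $(x',x'')$, which we call $(x^0,x^1)$, satisfies
$$|g(x^0)-g(x^1)|\ge t/2,\qquad\|x^0-x^1\|\le2\ell.$$
With these points fixed, consider the random segment
$$X(\tau)=(1-\eta)\{(1-\tau)x^0+\tau x^1\}+\eta\zeta\in\mathcal D,\qquad0\le\tau\le1.$$
By (14) and continuity, the range of $g\circ X$ always contains a fixed interval of length $t/4$. That interval contains a subinterval $I$ of length $t/16$ whose points have absolute value at least $t/16$.

Each component of $X(\tau)$ has density at most $2\eta^{-d}$. Its support lies in a cube of side $\eta$ that moves at speed at least $\ell/40$ in some coordinate. A fixed point is therefore in this cube for a set of times of length at most $40\eta/\ell$. For every measurable $\mathcal B\subset\mathcal S$, it follows that
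$$E\int_0^1\mathbf 1\{\text{a component of $X(\tau)$ lies in }\mathcal B\}\,d\tau\le160\,\eta^{1-d}\ell^{-1}\operatorname{vol}(\mathcal B). \tag{15}$$

*Step 4: many levels are vacant.* Choose at least $\kappa/240$ levels in $I$, spaced $15\Delta$ apart. Say that image $i$ *matches* the level $\mu$ if $|f_i(x^0)-\mu|\le7\Delta$. Call a level *vacant* if fewer than $3N/4$ images match it.

An image matches at most one level. If it matches one, then $\rho_i\ge t/16-7\Delta\ge t/32$. So at most $\min(n,1024u/t^2)$ images match a level. The number of levels that are not vacant is therefore at most
$$\tfrac43\cdot1024\min(n/N,\ v^2/t^2)\le\kappa/480.$$
Hence at least $\kappa/480$ levels are vacant.

*Step 5: vacant levels require many large $A_k$.* Let $Z=\{k:A_k>\Delta\}$, so that $\#Z\le v^2/\Delta^2$. Let $\mathcal B$ be the set of $s\in\mathcal S$ for which all pixels of $B_w(s)$, or all pixels of $B'_w(s)$, have indices in $Z$. A given pixel lies in $B_w(s)$ for a set of $s$ of volume at most $(2w)^d$, and likewise for $B'_w(s)$. Comparing with the number of pixels in a window gives
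$$\operatorname{vol}(\mathcal B)\le2(4\delta)^d\,\#Z\le Cv^2/(m\Delta^2). \tag{16}$$

Fix a realization of $\zeta$ and a vacant level $\mu$. Choose $\tau_\mu$ with $g\{X(\tau_\mu)\}=\mu$. We show that a component of $X(\tau)$ lies in $\mathcal B$ whenever $\tau\in[0,1]$ and $|\tau-\tau_\mu|\le w/(2\ell)$.

Suppose not. The windows then provide $e=(k,l)\in\mathcal E$ with $k,l\notin Z$ and $\|x_e-X(\tau)\|\le2w$. Thus $\|x_e-X(\tau_\mu)\|\le3w$, and (14) gives $|g(x_e)-\mu|\le\Delta$. Also, $\|x_e-x^0\|\le2w+\eta+2\ell\le3\ell$, so the right side of (12) at $x=x^0$ is at most $3\Delta$. By Markov's inequality, at least $3N/4$ images satisfy $|f_i(x^0)-g(x_e)|\le6\Delta$. All of them match $\mu$, which contradicts vacancy.

The time intervals just considered have length at least $w/(2\ell)$. They are disjoint for distinct levels, because $g\circ X$ stays within $\Delta$ of $\mu$ on the interval for $\mu$. Combining Step 4 with (15) and (16), we obtain
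$$\frac\kappa{480}\cdot\frac w{2\ell}\le\frac{C\eta^{1-d}v^2}{\ell m\Delta^2}.$$
Substituting $w=\eta\kappa^{-1/\gamma_-}$, $\eta=c_1t^{1/\gamma}$, $\Delta=t/\kappa$ and $m^{-1}=b^{d/\gamma}$ gives the third alternative in (13). ∎
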